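# CLOSED-FORM COMMON REGRESSORS FROM APPROXIMATE INVARIANCE

Claude

*Autonomous unpublished manuscript*

Kneip (1994) proposed finding a formula for the regressors shared by $N$ curves by checking that the dimension of their span does not grow when the covariate is transformed. Data can confirm such an invariance only approximately, and only on a bounded interval. We determine what follows from it. Suppose that there is one covariate, that the design points form an orbit of the transformation, and that the window and the range of shifts each cover a fixed fraction of the design and at least $2L$ steps. Then the eigenvalues left over by $L$ components measure, up to a factor $C^L$, the tapered least squares distance to the nearest model with $L$ exponential-polynomial regressors. The constant does not depend on the numbers of curves and design points. No smoothness, eigenvalue gap or separation of exponents is needed. This is a version of the Adamjan–Arov–Krein theorem for finite Hankel matrices. Exponential growth in $L$ is unavoidable, but a factor independent of $L$ is attained with $O(L^2)$ regressors. For normal errors with known variance and fixed $L$, we obtain a closed-form estimator with the minimax rate, and the eigenvalue check is a rate-optimal goodness-of-fit test if there are fewer curves than design points. With two covariates, a linear bound holds for orthonormal regressors with a given Lipschitz constant, but fails for weak components. With three or more it fails in both cases.

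*Keywords and phrases.* Regression, model selection, invariance, exponential sums, Hankel matrices, stability of functional equations.

**1. Introduction.** Many experiments and surveys produce a whole family of regression curves, one for each individual, commodity or year. The observations have the form

$$Y_{ij}=m_j(X_i)+\epsilon_{ij},\qquad i=0,\dots,n,\quad j=1,\dots,N, \tag{1.1}$$

and one hopes that a few common regressors describe all the curves:

$$m_j=\sum_{r=1}^L\theta_{jr}g_r. \tag{1.2}$$

Kneip (1994) showed how to estimate $L$ and $g_1,\dots,g_L$ by an eigenvalue analysis. The outcome is a table of function values, whereas the field of application usually wants a formula. The last section of that paper contains an idea for obtaining one. Transform the argument of some curves by a map $T$, and estimate the dimension again. If it does not increase, conclude that the span of the regressors is invariant under $T$. Invariant spaces are known explicitly. Under translations, for instance, they consist of exponential polynomials [Anselone and Korevaar (1964)]. For household expenditure data this reasoning led to polynomials in $\log x$.

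The classification of invariant spaces is an exact statement, and its use with data meets three difficulties.

1. Invariance is established only up to some tolerance $\Delta$. The curves might still be at distance $\Delta^{1/2}$ from every closed form, or errors might accumulate over the $n$ design points.
2. The curves are observed on a bounded interval, on which the transformations do not act as a group.
3. The closed forms are a badly behaved parametric family. Exponents may be large or may coalesce, and components may be arbitrarily weak.

We show that for one covariate all three can be overcome. Place the design points on an orbit of $T$. Let $\Delta_L^2$ be the residual sum of eigenvalues when $L$ components are fitted to the curves and their transforms. Let $D_L$ be the correspondingly tapered least squares distance from the curves to the closed-form models of dimension $L$. If the window and the range of shifts each cover a fixed fraction of the design and at least $2L$ steps, then for arbitrary curves

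$$\Delta_L\le D_L\le C^L\Delta_L, \tag{1.3}$$

where $C$ depends only on that fraction. A single eigenvalue analysis thus determines the minimum of a nonconvex least squares problem, up to a factor that is independent of $n$ and $N$. The proof constructs a closed form that attains the bound.

Relation (1.3) is also a result on structured matrix approximation. Adamjan, Arov and Krein (1971) proved that an infinite Hankel matrix has a best approximation of rank $L$ which is again Hankel. For finite matrices this fails already in rank one [see Knirsch, Petz and Plonka (2021)]. Finite Hankel matrices are nevertheless truncated routinely, as in singular spectrum analysis [Golyandina, Nekrutkin and Zhigljavsky (2001)] and in approximation by exponential sums [Beylkin and Monzón (2005), Andersson, Carlsson and de Hoop (2011)]. The closest guarantees known to us are those of Kapralov, Lawrence, Makarov, Musco and Sheth (2023) and Kapralov, Musco and Sheth (2026). They concern positive semidefinite Toeplitz and Hankel matrices. They allow an additive error proportional to the norm of the matrix, and a rank that grows with the accuracy and with $\log n$. Theorem 1 needs no positivity, has no additive error and keeps the rank.

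Stability of invariant spaces on a whole amenable group has been studied by Shulman (1996). Christie and Aston (2022) test invariance of a single regression function. For one curve, Ostrovskii (2024) gives a tractable, nearly minimax estimator of a signal in an unknown shift-invariant space. His loss is not tapered and his dependence on $L$ is better than ours, but his estimate need not be a closed form of dimension $L$. Methods that do return exponents typically assume separation [Moitra (2015)] or return additional terms [Chen, Kane, Price and Song (2016)].

Section 2 fixes the notation, and Section 3 describes the procedure. Section 4 contains (1.3) and its consequences for estimation and testing. Section 5 shows that the first difficulty is real when there are several covariates. Section 6 treats the two families of transformations used for the expenditure data. All proofs are in the Appendix.

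**2. Basic settings.**

2.1. *Design and errors.* We use a window of $p+1$ design points and the powers $T^0,\dots,T^q$ of a strictly monotone map $T$.

ASSUMPTION 1. *We have $X_i=T^i(X_0)$ and $n=p+q$, where $b:=\min\{p,q\}\ge\alpha n$ for some $\alpha\in(0,1/2]$.*

For $T(x)=x+t$ the design is equidistant, and for $T(x)=tx$ it is geometric. The statistical results also use the following condition.

ASSUMPTION 2. *The $\epsilon_{ij}$ are independent and standard normal.*

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\alpha$. They may change from line to line. For a matrix $A$, we write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values, $\|A\|$ for the spectral norm and $\|A\|_F$ for the Frobenius norm.

2.2. *Closed forms.* An *array* is a sequence $f(0),\dots,f(n)$ in $\mathbb R^N$, with coordinates $f_j(i)$. Thus (1.1) reads $Y=m+\epsilon$. Let $\mathcal E_L$ be the set of arrays for which there is a nonzero $(a_0,\dots,a_L)\in\mathbb R^{L+1}$ with

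$$\sum_{k=0}^La_kf(i+k)=0,\qquad 0\le i\le n-L. \tag{2.1}$$

If $a_0a_L\ne0$, this is model (1.2) with regressors given by the real and imaginary parts of $i^kz^i$. Here $z$ is a root of $\sum a_kz^k$ and $k$ is less than its multiplicity. If $a_0a_L=0$, some regressors are indicators of the first or last few design points. These are the limiting cases $z\to0$ and $z\to\infty$, and their inclusion makes $\mathcal E_L$ closed.

2.3. *Two measures of fit.* Collect all transformed curves in the block Hankel matrix

$$H(f)=H_{p,q}(f):=\big(f_j(i+t)\big),$$

with rows $i=0,\dots,p$ and columns $(t,j)$, where $t=0,\dots,q$. The columns of $H(m)$ are the curves $m_j\circ T^t$ on the window. Define

$$\|f\|_w^2:=\frac{\|H(f)\|_F^2}{b+1}=\sum_{i=0}^nw_i|f(i)|^2,\qquad w_i=\frac{\min\{i+1,\ n-i+1,\ b+1\}}{b+1}.$$

The weights equal 1 for $b\le i\le n-b$. They decrease toward the ends because points near the ends enter few of the transformed curves. The quantities in (1.3) are

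$$\Delta_L^2(f):=\frac1{b+1}\sum_{r>L}s_r^2(H(f)),\qquad D_L(f):=\min_{g\in\mathcal E_L}\|f-g\|_w. \tag{2.2}$$

If $g\in\mathcal E_L$, all columns of $H(g)$ satisfy the same recurrence, so that $\operatorname{rank}H(g)\le L$. Hence $\Delta_L\le D_L$. The problem is the opposite inequality.

**3. The estimation procedure.**

3.1. *A first approach.* One may truncate the singular value decomposition of $H(f)$, but the result is not Hankel. One may instead continue $f$ to a half-line and use the theorem of Adamjan, Arov and Krein. Continuation by zeros, however, creates a jump, and with it many large singular values. A smooth cutoff creates fewer, but their number still grows with the ratio $s_1/s_{L+1}$. The continuation therefore has to be taken from the data.

3.2. *A refinement.* Let $\tau=\lfloor b/(2L)\rfloor$, and let $(Bf)(i)=f(i+\tau)$ be the corresponding long shift.

1. Find a polynomial $R$ of degree $2L$ for which $R(B)f$ is small. It is obtained from an eigenvalue problem (Lemma 1).
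2. Multiply $f$ by a slowly varying exponential, chosen so that the rescaled $R$ stays away from zero on the unit circle. Subtract a small correction to obtain an array $g$ that solves the long recurrence exactly.
3. Continue $g$ to all integers by this recurrence. Split it into a part that decays to the right and a part that decays to the left.
4. Apply the Adamjan–Arov–Krein approximation to both parts, with a common threshold. Add the results and undo the rescaling.

The long recurrence has a solution space with dimension of order $n$, so it does not identify the model. Its role is to supply a continuation that creates no new large singular values. Since $O(L)$ long steps cover the design, the errors do not grow with $n$. No step involves a search over the exponents. We do not study running time or numerical conditioning.

Let $\widehat m_L\in\mathcal E_L$ be the result of these steps for $f=Y$, and put $\widehat m_0=0$.

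3.3. *Dimensionality.* For $0<\delta<1$ set

$$\lambda:=\sqrt{n+1}\,\Big(\sqrt N+\sqrt{2\log((n+1)/\delta)}\Big). \tag{3.1}$$

Let $\widehat L$ be the number of singular values of $H(Y)$ that exceed $\lambda$. To test the hypothesis $m\in\mathcal E_L$, reject it if

$$\Delta_L^2(Y)>k_\delta, \tag{3.2}$$

where $k_\delta$ is the upper $\delta$-quantile of the weighted chi-square variable $\|\epsilon\|_w^2$. This is Kneip's check, without presmoothing and with all shifts used jointly.

**4. Theoretical results.**

4.1. *Stability.* The main result is deterministic.

THEOREM 1. *Under Assumption 1, let $1\le L\le b/2$. Let $f$ be any array, and put $s=s_{L+1}(H(f))$.*

(i) *There is an $\widehat f\in\mathcal E_L$ with $\|H(f-\widehat f)\|\le C^Ls$.*

(ii) *We have*

$$\Delta_L^2(f)\le D_L^2(f)\le\Delta_L^2(f)+\frac{C^Ls^2}{b+1}.$$

*In particular, (1.3) holds.*

(iii) *There is an $\widetilde f\in\mathcal E_{L'}$, with $L'\le CL^2$, such that $\|H(f-\widetilde f)\|\le Cs$.*

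For $N=1$ this is a statement about ordinary Hankel matrices or, after reversing the rows, about Toeplitz matrices. Our value of $C$ is large, but the form $C^L$ cannot be improved.

PROPOSITION 1. *Let $p=q$ and $N=L+1$. Then*

$$\liminf_{p\to\infty}\ \sup_{f\notin\mathcal E_L}\frac{D_L(f)}{\Delta_L(f)}\ \ge\ \frac{2^L}{\sqrt{e(L+1)}}.$$

By (A.1) below, the factor in (i) must then grow exponentially as well. We do not know whether this remains so for $N=1$ and $p=q$, or whether $L'\le CL$ suffices in (iii).

4.2. *Estimation.* Let $\widetilde m_L$ be the array of Theorem 1(iii) for $f=Y$, with $\widetilde m_0=0$.

THEOREM 2. *Under Assumptions 1 and 2, assertions* (i) *and* (ii) *hold with probability at least $1-\delta$.*

(i) *For arbitrary $m$ and all $1\le L\le b/2$,*

$$\|\widehat m_L-m\|_w^2\le C^L\big\{D_L^2(m)+N+\log(n/\delta)\big\}.$$

(ii) *If $m\in\mathcal E_{L_0}$ with $1\le L_0\le b/2$, then $\widehat L\le L_0$ and*

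$$\|\widehat m_{\widehat L}-m\|_w^2\le C^{L_0}\{N+\log(n/\delta)\},\qquad \|\widetilde m_{\widehat L}-m\|_w^2\le CL_0^2\{N+\log(n/\delta)\}.$$

(iii) *If $L\ge2$ and $n\ge C$, every estimator $\bar m$ satisfies*

$$\sup_{m\in\mathcal E_L}P\big(\|\bar m-m\|_w^2\ge c(N+\log n)\big)\ge\tfrac12.$$

For fixed dimension, the squared error per observation is thus of order $1/n+\log n/(Nn)$. The first term would be present with known regressors. The second is the cost of finding the formula.

4.3. *Goodness of fit.* The statistic in (3.2) fits no exponents. Nevertheless it detects departures from the closed-form family at the best possible rate.

THEOREM 3. *Under Assumptions 1 and 2, let $1\le L\le b/2$.*

(i) *The test (3.2) has level at most $\delta$ on $\mathcal E_L$.*

(ii) *Its power is at least $1-\delta$ whenever $D_L^2(m)\ge C_\delta C^L(\sqrt{Nn}+N)$, where $C_\delta$ depends only on $\delta$.*

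(iii) *If $n\ge n_0(L,\alpha)$, then for every test the level on $\mathcal E_L$ plus the maximal type II error on $\{m:D_L^2(m)\ge c\sqrt{Nn}\}$ is at least $0.9$.*

For fixed $L$ and $N\le n$, the bounds in (ii) and (iii) have the same order.

**5. Several covariates.** Model (1.2) makes sense for $x\in\mathbb R^d$, and the exact classification of translation-invariant spaces holds for every $d$. Its stability depends on $d$.

We describe this at the level of the regression functions. Let $J=[-1,1]^d$ and $f\in L^2(2J;\mathbb R^N)$, and measure distances in $L^2(J)$. The analogues of (2.2) are

$$\Delta_L^*(f)^2:=\min_U\sum_j\int_J\operatorname{dist}^2\big(f_j(\cdot+t),U\big)\,dt,\qquad D_L^*(f)^2:=\inf_E\sum_j\operatorname{dist}^2(f_j,E).$$

Here $U$ ranges over all spaces of dimension at most $L$, and $E$ ranges over the translation-invariant spaces of smooth functions on $\mathbb R^d$ of dimension at most $L$. Call $f$ *regular* if $N=L$, its components are orthonormal in $L^2(J)$, and it is Lipschitz with a given constant $K_0$. Regularity excludes weak components.

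THEOREM 4. (i) *Let $d\ge2$, $L=d+1$ and*

$$f=(1+\eta^2x_1^2,\ \eta x_1,\dots,\eta x_d).$$

*As $\eta\downarrow0$, $\Delta_L^*(f)=O(\eta^3)$, while $\liminf D_L^*(f)/\eta^2>0$.*

(ii) *For all $d,L,K_0$ there are $C^*<\infty$ and $\kappa>0$ such that $D_L^*(f)\le C^*\Delta_L^*(f)^\kappa$ for all regular $f$. If $d\le2$, one may take $\kappa=1$.*

(iii) *Let $d\ge3$, $L=d+1$ and*

$$f=(1,\ x_1,\ x_2+\eta x_1^2,\ x_3+\eta x_2^2,\ x_4,\dots,x_d).$$

*As $\eta\downarrow0$, $\Delta_L^*(f)=O(\eta^2)$, while $\liminf D_L^*(f)/\eta>0$. Hence, for these $d,L$ and large $K_0$, no $\kappa>1/2$ is possible in* (ii).

Both counterexamples are perturbations of the ordinary multiple linear regression model. With three covariates, strong and smooth regressors can pass the invariance check at tolerance $\Delta$ and still lie at a distance of order $\Delta^{1/2}$ from every invariant model of the same dimension. The threshold reflects a fact of algebraic geometry: the Hilbert scheme of points is smooth for the plane [Fogarty (1968)], and is in general singular in higher dimensions.

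**6. An application: Engel curves.** Kneip (1994) used the maps $x\mapsto tx$ and $x\mapsto x^t$, where $x$ is total expenditure. For the first family, the regressors of Section 2.2 are the functions $x^\mu(\log x)^k$ with complex $\mu$. These are the forms that appear in the theory of exact aggregation [Gorman (1981)]. Under Assumptions 1 and 2, Theorems 2 and 3 provide an estimator and a test for this whole class.

In the variable $\log x$, the two families together generate affine maps. The conclusion drawn in that paper also has a stable version.

THEOREM 5. *Let $L\ge1$ and $f\in L^2([-3,3];\mathbb R^N)$, and measure distances in $L^2[-1,1]$. Let $\mathcal P_{L-1}$ be the polynomials of degree less than $L$. For every space $U$ of dimension at most $L$,*

$$\sum_j\operatorname{dist}^2(f_j,\mathcal P_{L-1})\le C(L)\sum_j\int_{1/2}^1\int_{-2}^2\operatorname{dist}^2\big(f_j(a\,\cdot+t),U\big)\,dt\,da,$$

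*where $C(L)$ depends only on $L$.*

Take $f_j(u)=m_j(e^u)$. If $L$ components fit the transformed Engel curves, then on the inner interval polynomials in $\log x$ of degree $L-1$ fit the curves with an error of the same order. This requires neither smoothness nor a lower bound on the weakest component. The last point is relevant to the expenditure data, where the evidence for a fifth component was marginal.

## APPENDIX

For a sequence $g(0),g(1),\dots$ in $\mathbb R^N$, define $\Gamma(g)$ like $H(g)$, with $p=q=\infty$. A bounded function $\phi$ from the unit circle to $\mathbb C^N$ is a *symbol* of $g$ on an index set if $g(i)=\int z^i\phi(z)\,d\mu(z)$ on that set, where $\mu$ is normalized arc length. We use two classical theorems [see Peller (2003)].

(N) *Nehari–Page.* If $\Gamma(g)$ is bounded, its norm is the minimum of $\|\phi\|_\infty$ over the symbols of $g$ on $[0,\infty)$.

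(AAK) If $\Gamma(g)$ is bounded and of finite rank, then for every $k\ge0$ there is a real sequence $\widehat g$ with $\operatorname{rank}\Gamma(\widehat g)\le k$ and $\|\Gamma(g-\widehat g)\|=s_{k+1}(\Gamma(g))$. The block case, with formulas that are real for real data, is in Glover (1984).

The first $k+1$ rows of $\Gamma(\widehat g)$ are linearly dependent, so the restriction of $\widehat g$ to $[0,n]$ lies in $\mathcal E_k$.

We also use some elementary facts. Multiplication of polynomials shows that $\mathcal E_k+\mathcal E_l\subset\mathcal E_{k+l}$. The reflection $i\mapsto n-i$ preserves $\mathcal E_k$ and the singular values of $H$. Multiplying $f(i)$ by $z^i$ multiplies $H(f)$ on both sides by diagonal matrices with entries $z^i$ and $z^t$, and it preserves $\mathcal E_k$ if $z>0$. Finally, if $g\in\mathcal E_L$, then $s_{r+L}(H(f-g))\le s_r(H(f))$ for all $r$, and therefore

$$\|f-g\|_w^2\le\Delta_L^2(f)+\frac{2L}{b+1}\|H(f-g)\|^2. \tag{A.1}$$

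The first lemma is an approximate Cayley–Hamilton theorem. Its proof uses the idea of definitizing polynomials for Toeplitz forms with finitely many negative squares [Iohvidov and Krein (1959)]. Indefinite forms were applied to infinite Hankel matrices by Ball and Helton (1983).

LEMMA 1. *Let $F_0,\dots,F_{2L}$ be real matrices of equal size, and let $\mathbf F=(F_{k+l})_{k,l=0}^L$. If $s_{L+1}(\mathbf F)<\gamma$, there is a real polynomial $R(z)=\sum_{k=0}^{2L}R_kz^k$ with $R_0R_{2L}\neq0$, $R_L=1$ and*

$$\Big\|\sum_{k=0}^{2L}R_kF_k\Big\|\le\gamma.$$

PROOF. Decrease $\gamma$ slightly, so that it is not a singular value of $\mathbf F$. On pairs $x=(u,v)$ of vector polynomials of degree at most $L$, consider the quadratic form

$$[x]:=\gamma\sum_k\big(|u_k|^2+|v_k|^2\big)-2\sum_{k,l}u_k'F_{L-k+l}v_l.$$

Its eigenvalues are $\gamma\pm s_r(\mathbf F)$ and possibly $\gamma$. It is therefore nondegenerate, with at most $L$ negative squares. Multiplication by $z$ is injective and preserves the form on the pairs of degree less than $L$. By Witt's extension theorem, it extends to an invertible linear map $W$ of the whole space with $[Wx]=[x]$.

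For $0<\eta<1$, let $G_\eta$ multiply the positive spectral subspace of the form by $1+\eta$ and the negative one by $1-\eta$. Then $V=WG_\eta$ is invertible, and $[Vx]>[x]$ for $x\ne0$, also after complexification. Thus $V$ has no eigenvalue of modulus 1.

On the spectral subspace of $V$ for the eigenvalues inside the unit circle we have $V^kx\to0$, so the form is negative definite there. This subspace consequently has dimension at most $L$. On the complementary spectral subspace we have $V^{-k}x\to0$, so the form is nonnegative there. Let $Q_\eta$ be the characteristic polynomial of $V$ on the first subspace. Then $Q_\eta(V)$ maps into the second, and $[Q_\eta(V)x]\ge0$ for all $x$.

The $Q_\eta$ are real and monic, with roots in the unit disc. Along a subsequence $\eta\to0$ they converge to a monic $Q$ with $[Q(W)x]\ge0$ for all $x$. The roots of $Q$ are eigenvalues of $W$, so $Q(0)\ne0$. After multiplying $Q$ by a power of $1+z$, we may assume that its degree is $L$.

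For a constant pair $x=(u,v)$ we have $Q(W)x=(Qu,Qv)$. Hence

$$2u'\Big(\sum_{k,l}Q_kQ_lF_{L-k+l}\Big)v\le\gamma\big(|u|^2+|v|^2\big)\sum_kQ_k^2.$$

The polynomial $R(z)=z^LQ(1/z)Q(z)/\sum_kQ_k^2$ has the required properties. □

The next lemma is a discrete block version of a theorem of Rochberg (1987).

LEMMA 2. *Let $p,q\ge1$, $n=p+q$ and $b=\min\{p,q\}$. Every array $r$ has a symbol $\phi$ on $[0,n]$ with $\|\phi\|_\infty\le(2+\sqrt{pq}/b)\|H_{p,q}(r)\|$.*

PROOF. Write $r=r_1+r_2+r_3$, using the multipliers

$$(1-i/b)_+,\qquad \min\{i,b,n-i\}/b,\qquad (1-(n-i)/b)_+.$$

The first multiplier is an average of the characters $z^i$ with respect to the Fejér kernel. Hence $\|H(r_1)\|\le\|H(r)\|$. If $r_1$ is continued by zeros, all nonzero entries of $\Gamma(r_1)$ lie in $H(r_1)$. By (N), $r_1$ has a symbol bounded by $\|H(r)\|$. The same holds for $r_3$, by reflection. Finally, $r_2$ has the symbol

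$$\sum_ir_2(i)z^{-i}=\frac1b\sum_{k=1}^p\sum_{t=0}^{q-1}z^{-k}r(k+t)z^{-t},$$

whose norm is at most $\sqrt{pq}\,\|H(r)\|/b$. □

PROOF OF THEOREM 1(i) AND (ii). Fix $\gamma>s$. We construct $\widehat f\in\mathcal E_L$ with $\|H(f-\widehat f)\|\le C^L\gamma$. Taking $\gamma=2s$ then gives (i). If $s=0$, closedness of $\mathcal E_L$ allows $\widehat f=f$. Assertion (ii) follows from (i) and (A.1).

Note that $\tau\ge1$, $2L\tau\le b$ and $n/\tau\le4L/\alpha$.

*Step 1.* Put $p'=p-L\tau\ge p/2$ and $q'=q-L\tau\ge q/2$, and let $F_k=H_{p',q'}(B^kf)$ for $0\le k\le2L$. For $0\le k,l\le L$, the block $F_{k+l}$ is the submatrix of $H(f)$ that starts at row $k\tau$ and block column $l\tau$. Thus $\mathbf F$ arises from $H(f)$ by repeating each row and each column at most $L+1$ times. It follows that $s_{L+1}(\mathbf F)<(L+1)\gamma$. Lemma 1 gives $R$ with

$$\|H_{p',q'}(R(B)f)\|\le(L+1)\gamma. \tag{A.2}$$

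*Step 2.* For every $y\ge0$,

$$\int_1^2\log\frac{|\rho-y|}{2+y}\,d\rho\ge-4.$$

Indeed, the integral is at least $-1-\log10$ if $y\le3$, and the ratio is at least $1/5$ if $y>3$. Let $\zeta_1,\dots,\zeta_{2L}$ be the roots of $R$, and put $K=\exp(8L)$. Summing over $y=|\zeta_k|$, we find a $\rho\in[1,2]$ with

$$\prod_k\big|\rho-|\zeta_k|\big|\ge K^{-1}\prod_k(2+|\zeta_k|).$$

Replace $R(z)$ by $R(\rho z)$ and $f(i)$ by $\rho^{-i/\tau}f(i)$. This multiplies $(R(B)f)(i)$ by $\rho^{-i/\tau}$. The Hankel matrices are multiplied by contractions, so (A.2) and $s_{L+1}(H(f))<\gamma$ remain true. Undoing the change at the end costs a factor of at most $\rho^{n/\tau}\le2^{4L/\alpha}$. The new polynomial satisfies

$$\min_{|z|=1}|R(z)|\ge K^{-1}\sum_k|R_k|\ge K^{-1}. \tag{A.3}$$

By (A.2) and Lemma 2, $R(B)f$ has a symbol $\phi$ on $[0,n-2L\tau]$ with $\|\phi\|_\infty\le CL\gamma$. Define

$$v(i):=\operatorname{Re}\int z^i\frac{\phi(z)}{R(z^\tau)}\,d\mu(z),\qquad g:=f-v.$$

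By (N) and (A.3), $\|H(v)\|\le CLK\gamma$. Moreover,

$$R(B)g=0\ \text{ on }[0,n-2L\tau],\qquad s_{L+1}(H(g))\le\gamma_1:=CLK\gamma.$$

*Step 3.* Let $\mathcal K$ be the space of real sequences on $\mathbb Z$ annihilated by $R(B)$. Since $R_0R_{2L}\ne0$, an element of $\mathcal K$ is determined by any $2L\tau$ consecutive values, and each $g_j$ extends to an element of $\mathcal K$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $B$ on $\mathcal K$ for the eigenvalues inside and outside the unit circle. They are real, they commute with all shifts, and they sum to the identity.

On $\mathcal K$ we have, for $|z|=1$,

$$(z-B)^{-1}=\sum_{l=0}^{2L-1}c_l(z)B^l,\qquad c_l(z)=\frac1{R(z)}\sum_{k>l}R_kz^{k-l-1},$$

and $|c_l(z)|\le K$ by (A.3). Let $u\in\mathcal K$ and $0\le i<\tau$. By Cauchy's formula, the numbers $(\Pi_+u)(i+k\tau)$, $k\ge0$, are Fourier coefficients of the function $z\mapsto((z-B)^{-1}u)(i)$. The inequalities of Bessel and Cauchy–Schwarz, summed over $i$, give

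$$\sum_{i\ge0}(\Pi_+u)(i)^2\le2LK^2\sum_{i=0}^{2L\tau-1}u(i)^2.$$

The reversed polynomial also satisfies (A.3). By reflection, $\sum_{i\le p}(\Pi_-u)(i)^2$ obeys the same bound in terms of the last $2L\tau$ values of $u$ in $[0,p]$. Thus the linear map

$$E_p:\ u|_{[0,p]}\longmapsto\big(\Pi_+u|_{[0,\infty)},\ \Pi_-u|_{(-\infty,p]}\big)$$

has squared norm at most $4LK^2$. Extend it by zero on the orthogonal complement of its domain, and define $E_q$ in the same way.

Put $g_\pm=\Pi_\pm g$. Apply $E_p$ to every column of $H(g)$. The resulting rows have entries $g_+(i+t)$ for $i\ge0$ and $g_-(i+t)$ for $i\le p$. Now apply $E_q$ to every row, separately for each $j$. Since $\Pi_+\Pi_-=0$, the result is block diagonal, with blocks

$$\big(g_+(i+t)\big)_{i,t\ge0}\qquad\text{and}\qquad\big(g_-(i+t)\big)_{i\le p,\ t\le q}.$$

Up to reindexing these are $\Gamma(g_+)$ and $\Gamma(g_-(n-\cdot))$. Both are bounded and of finite rank. Together they have at most $L$ singular values above $\gamma_2:=4LK^2\gamma_1$.

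*Step 4.* Let $k_+$ and $k_-$ be the numbers of singular values above $\gamma_2$ in the two blocks. Apply (AAK) to each block. Since $H(g_\pm)$ is a corner of the corresponding block, we obtain $\widehat g_\pm\in\mathcal E_{k_\pm}$ with $\|H(g_\pm-\widehat g_\pm)\|\le\gamma_2$. Then $\widehat f=\widehat g_++\widehat g_-$ lies in $\mathcal E_L$, and

$$\|H(f-\widehat f)\|\le\|H(v)\|+2\gamma_2\le CL^2K^3\gamma.$$

Undoing the rescaling completes the proof. □

PROOF OF THEOREM 1(iii). Let $r=f-\widehat f$, with $\widehat f$ from (i). Then $\|H(r)\|\le C_1^Ls$ for a constant $C_1\ge1$, and $s_{2L+1}(H(r))\le s$.

Put $\beta=b/16$. For $l\in\mathbb Z$, let $\chi_l$ be the triangle $(1-|x/\beta-l|)_+$ convolved $L$ times with the uniform density on $[-\beta/L,\beta/L]$. These functions sum to 1, their supports have length $b/4$, and at most $C$ of them meet $[0,n]$. Expand such a $\chi_l$ on $[0,n]$ in the Fourier series of its $2n$-periodization. The coefficients satisfy

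$$|c_k|\le d_k\min\Big\{1,\Big(\frac{6L}{\alpha|k|}\Big)^L\Big\},\qquad\sum_kd_k=1,$$

where $d_k\ge0$ are the coefficients of the centered triangle.

The matrix $H(\chi_lr)$ is the sum over $k$ of $c_k$ times $H(r)$, multiplied on both sides by unitary diagonal matrices. The terms with $|k|>6C_1L/\alpha$ have total norm at most $s$. Each remaining term is within $|c_k|s$ of a matrix of rank $2L$. Hence $g:=\chi_lr$ satisfies

$$s_{L_1+1}(H(g))\le2s\qquad\text{for some }L_1\le CL^2.$$

The array $g$ is supported in an interval $[i_1,i_2]$ with $i_2-i_1\le b/4$. By reflection we may assume $i_1\le n/2$. Continue $g$ by zeros, and divide the rows of $\Gamma(g)$ into consecutive groups of $\lfloor b/4\rfloor+1$. At most $C$ groups are nonzero. Within one group, the nonzero entries lie in at most $b/2+1$ consecutive block columns, and the arguments of $g$ in this rectangle do not exceed $i_2+b/4\le n$. The rectangle is therefore a submatrix of $H(g)$.

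It follows that $\Gamma(g)$ is within $Cs$ of a matrix of rank at most $CL_1$. By (AAK), there is a $\widehat g\in\mathcal E_k$ with $k\le CL_1$ and $\|H(g-\widehat g)\|\le Cs$. Let $\widetilde f$ be the sum of $\widehat f$ and these approximations over $l$. □

PROOF OF PROPOSITION 1. Take $f(i)=(\Theta,\Theta i,\dots,\Theta i^{L-1},i^L)$, which does not lie in $\mathcal E_L$ for $\Theta>0$ and large $n$. Let $\kappa_L$ be the squared distance of $x^L$ from $\mathcal P_{L-1}$ in $L^2[0,1]$. Projecting the columns of $H(f)$ on $\mathcal P_{L-1}$ gives, uniformly in $\Theta$,

$$\Delta_L^2(f)\le(1+o(1))\,\kappa_L(n/2)^{2L+1}.$$

Fix $n$ and let $\Theta\to\infty$. Since $D_L(f)$ stays bounded, the $L$-dimensional solution spaces of the optimal recurrences converge to $\mathcal P_{L-1}$. Thus $D_L(f)$ converges to the weighted distance of $i^L$ from $\mathcal P_{L-1}$. With $\beta=1/(2L+2)$, we have $w_i\ge\beta$ on an interval of length $(1-\beta)n+O(1)$. The square of this distance is therefore at least

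$$(1+o(1))\,\beta\kappa_L\big((1-\beta)n\big)^{2L+1}.$$

The assertion follows from $(1-\beta)^{2L+1}\ge1/e$. □

PROOF OF THEOREM 2. The matrix $H(\epsilon)$ is a submatrix of the cyclic matrix with blocks $\epsilon((i+t)\bmod(n+1))$, $0\le i,t\le n$. The norm of the latter is the maximum of $|\sum_i\epsilon(i)z^i|$ over the $(n+1)$th roots of unity. Each of these variables has second moment $N(n+1)$ and is a $\sqrt{n+1}$-Lipschitz function of $\epsilon$. Gaussian concentration gives

$$P(\|H(\epsilon)\|>\lambda)\le\delta. \tag{A.4}$$

Note that $\lambda^2/(b+1)\le C\{N+\log(n/\delta)\}$.

Suppose that $\|H(\epsilon)\|\le\lambda$. By Theorem 1(i),

$$\|H(\widehat m_L-m)\|\le C^L\{s_{L+1}(H(m))+\lambda\}.$$

Together with (A.1) and $\Delta_L\le D_L$, this proves (i).

If $m\in\mathcal E_{L_0}$, then $s_{L_0+1}(H(Y))\le\lambda$, so $\widehat L\le L_0$. Since $s_{\widehat L+1}(H(Y))\le\lambda$, the matrices $H(\widehat m_{\widehat L}-m)$ and $H(\widetilde m_{\widehat L}-m)$ have norms at most $C^{L_0}\lambda$ and $C\lambda$. Their ranks are at most $2L_0$ and $CL_0^2$. This proves (ii).

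For (iii), note that $\sum_iw_i\ge n/2$. If $N\ge\log n$, take constant curves $m_j=\pm\vartheta$ with $\vartheta^2=c/n$. By the Varshamov–Gilbert bound there are $\exp(cN)$ sign vectors that differ pairwise in at least $N/4$ places. The corresponding squared distances are at least $cN$.

If $N<\log n$, take $m_1(X_i)=\vartheta\cos(2\pi ki/(n+1))$ for $1\le k\le n/2$, with $\vartheta^2=c\log n/n$, and let the other curves vanish. The difference of two such arrays has sum of squares $\vartheta^2(n+1)$, and each square is at most $4\vartheta^2$. At most $(n+2)/8$ weights are below $1/8$. The weighted squared distances are therefore at least $\vartheta^2n/16$.

Both families lie in $\mathcal E_2$. In both, the Kullback–Leibler divergences are a small multiple of the logarithm of the size of the family, provided the constant in $\vartheta^2$ is small. Fano's inequality gives (iii). □

PROOF OF THEOREM 3. If $m\in\mathcal E_L$, then $\Delta_L(Y)\le D_L(Y)\le\|\epsilon\|_w$. This proves (i).

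For (ii), define $\lambda$ with $\delta/4$ in place of $\delta$. Let $Z$ be the residual of a best rank $L$ approximation of $H(m)$. The variable $\langle Z,H(\epsilon)\rangle$ is centered normal with variance at most $(b+1)\|Z\|_F^2$. Hence, with probability at least $1-\delta/2$,

$$\|H(\epsilon)\|\le\lambda,\qquad|\langle Z,H(\epsilon)\rangle|\le\lambda\|Z\|_F.$$

Let $P$ project on the first $L$ left singular vectors of $H(Y)$. Put $G=(I-P)H(m)$ and $x=\|G\|_F\ge\|Z\|_F$. The matrix $G-Z$ has rank at most $2L$ and Frobenius norm at most $2x$. On the above event, therefore, $|\langle G,H(\epsilon)\rangle|\le(1+2\sqrt{2L})\lambda x$, and

$$\begin{aligned}(b+1)\Delta_L^2(Y)&=x^2+2\langle G,H(\epsilon)\rangle+\|H(\epsilon)\|_F^2-\|PH(\epsilon)\|_F^2\\&\ge\tfrac12\|Z\|_F^2+\|H(\epsilon)\|_F^2-CL\lambda^2.\end{aligned}$$

The variance of $\|\epsilon\|_w^2$ is at most $2N(n+1)$. By Chebyshev's inequality, $\|\epsilon\|_w^2\ge k_\delta-C_\delta\sqrt{Nn}$ with probability at least $1-\delta/2$. The test thus rejects with probability at least $1-\delta$ once $\Delta_L^2(m)\ge C_\delta CL(\sqrt{Nn}+N)$. Now apply (1.3).

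For (iii), let $m=\vartheta\xi$, where $\xi$ is an independent standard normal array and $\vartheta^2=c/\sqrt{Nn}$. The laws $N(0,I)$ and $N(0,(1+\vartheta^2)I)$ are within $0.05$ in total variation if $c$ is small. By (A.4) and Chebyshev's inequality,

$$D_L^2(m)\ge\vartheta^2\Big(\|\xi\|_w^2-\frac{L\|H(\xi)\|^2}{b+1}\Big)\ge\frac{\vartheta^2Nn}4$$

with probability at least $0.95$ if $n\ge n_0(L,\alpha)$. This proves (iii). □

PROOF OF THEOREM 4(ii). Here constants may depend on $d,L,K_0$, and $O(\cdot)$ refers to $L^2(J)$ for functions. Write $\Delta=\Delta_L^*(f)$. Since $D_L^*(f)\le\sqrt L$, we may assume that $\Delta$ is small. For an orthonormal basis $u$ of an optimal $L$-dimensional $U$,

$$f(x+t)=M(t)u(x)+r(x,t),\qquad\|r\|_{L^2(J\times J)}=\Delta,$$

with bounded matrices $M(t)$.

Choose a smooth probability density $\varphi$ supported so close to 0 that $h(x)=\int\varphi(t)f(x+t)\,dt$ is within $1/4$ of $f$. Integration against $\varphi$ and its derivatives gives $h=M_0u+O(\Delta)$ and $\partial_kh=M_ku+O(\Delta)$, with bounded matrices. Since $f$ is orthonormal, $M_0^{-1}$ is bounded. Thus

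$$\partial_kh=A_kh+r_k,\qquad r_k=O(\Delta),$$

with bounded $A_k$. Equality of mixed derivatives yields

$$(A_kA_l-A_lA_k)h=A_lr_k-A_kr_l+\partial_kr_l-\partial_lr_k.$$

Take a fixed smooth cutoff $\psi$, supported in the interior of $J$, with $\int\psi hh'\succeq I/4$. Multiply by $\psi h'$ and integrate by parts. This shows that $A_kA_l-A_lA_k=O(\Delta)$.

Let $\bar A=(\bar A_1,\dots,\bar A_d)$ be a nearest real commuting tuple, and put $\bar\Delta=\Delta+|A-\bar A|$. Łojasiewicz's inequality gives $\bar\Delta\le C\Delta^\kappa$ for some $\kappa>0$. The gradient of $\exp(-\sum x_k\bar A_k)h(x)$ is $O(\bar\Delta)$. By Poincaré's inequality,

$$h(x)=\exp\Big(\sum_kx_k\bar A_k\Big)v+O(\bar\Delta)$$

for a bounded vector $v$. The components of the first term span a translation-invariant space $E$, and their Gram matrix on $J$ is at least $I/4$. The pairs $(\bar A,v)$ with these bounds form a compact set. For each of them $v$ is a cyclic vector, since otherwise the components would be linearly dependent.

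If $d=1$, then $\bar A=A$. Let $d=2$. The map $(A_1,A_2)\mapsto A_1A_2-A_2A_1$ has a differential at $\bar A$ whose cokernel is dual to the joint centralizer of $\bar A_1$ and $\bar A_2$. A matrix in this centralizer is determined by its value at $v$, so the rank of the differential is at least $L^2-L$. Select $L^2-L$ entries of the commutator with independent differentials. Near $\bar A$, their complex zero set is a connected manifold of dimension $L^2+L$. It contains the variety of commuting pairs, which is irreducible of the same dimension [Motzkin and Taussky (1955)]. The two sets therefore coincide near $\bar A$. By the real implicit function theorem, the distance to the commuting pairs is locally bounded by a multiple of the norm of the commutator. Compactness makes this bound uniform, and so $\bar\Delta\le C\Delta$.

In all cases, $u$ is within $C\bar\Delta$ of elements of $E$. Hence $\sum_j\int_J\operatorname{dist}^2(f_j(\cdot+t),E)\,dt\le C\bar\Delta^2$. In each orthant of $J/2$, choose a shift $t$ at which the integrand is at most $C\bar\Delta^2$. On each of the cubes $J+t$, every $f_j$ is then within $C\bar\Delta$ of an element of $E$. These cubes cover $J$, and all of them contain $J/2$. By analyticity and compactness, the norms of $L^2(J/2)$ and $L^2(J)$ are uniformly equivalent on $E$. The local approximations of $f_j$ therefore differ by $O(\bar\Delta)$ on $J$, and $D_L^*(f)\le C\bar\Delta$. □

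PROOF OF THEOREM 4(i) AND (iii). Let $U$ be the span of the components of $f$. In (i), the constant function is within $O(\eta^2)$ of $U$. It enters the translates of $f$ with coefficients $O(\eta)$, and all other terms lie in $U$. In (iii), the same holds with $x_2$ in place of the constant and $O(\eta)$ in place of $O(\eta^2)$. This proves the bounds on $\Delta_L^*$.

Put $\pi=(1+\eta^2x_1^2,x_1,\dots,x_d)$ in case (i), and $\pi=f$ in case (iii). Suppose that the lower bound on $D_L^*$ fails along a sequence $\eta\to0$. Then there are invariant spaces $E$ and elements $g_0,\dots,g_d\in E$ with $g-\pi=o(\eta)$ in $L^2(J)$. In case (i), moreover, $g_0-\pi_0=o(\eta^2)$.

The $g_l$ form a basis of $E$, so $\partial_kg=A_kg$. Testing this equation against $\psi(x)(1,x')$, with a cutoff $\psi$ as above, shows that the $A_k$ are bounded. Each component of $g-\pi$ solves, in every variable, the equation $\partial_k^3\chi_k(\partial_k)y=0$, where $\chi_k$ is the characteristic polynomial of $A_k$. These equations are monic, of fixed order, and have bounded coefficients. By compactness, the derivatives of order at most 2 of a solution at 0 are bounded by a multiple of its $L^2(J)$ norm. The above $o(\cdot)$ bounds thus hold for these derivatives as well.

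Change the basis by a matrix $I+o(\eta)$, so that $g(0)$ and $\nabla g(0)$ agree with the values for $(1,x_1,\dots,x_d)$. Put

$$\beta_{kl}=\partial_k\partial_lg_0(0),\qquad\gamma^a_{kl}=\partial_k\partial_lg_a(0),\quad a\ge1.$$

In case (i), $\beta_{11}=2\eta^2+o(\eta^2)$ and all $\gamma^a_{kl}=o(\eta)$. In case (iii), $\gamma^2_{11}$ and $\gamma^3_{22}$ equal $2\eta+o(\eta)$, and the other $\gamma^a_{kl}$ are $o(\eta)$.

Every $y\in E$ satisfies

$$\partial_k\partial_ly(0)=\beta_{kl}\,y(0)+\sum_r\gamma^r_{kl}\,\partial_ry(0).$$

Apply this to $y=\partial_2g_a$ with $(k,l)=(1,1)$, and to $y=\partial_1g_a$ with $(k,l)=(2,1)$. The left sides are equal, so

$$\beta_{11}1_{\{a=2\}}+\sum_r\gamma^r_{11}\gamma^a_{2r}=\beta_{21}1_{\{a=1\}}+\sum_r\gamma^r_{21}\gamma^a_{1r}.$$

In case (i), the choice $a=2$ gives $2\eta^2=o(\eta^2)$. In case (iii), the choice $a=3$ gives $4\eta^2=o(\eta^2)$. Both are contradictions.

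Finally, orthonormalizing the components in (iii) changes $\Delta_L^*$ and $D_L^*$ by bounded factors and produces a regular $f$. □

PROOF OF THEOREM 5. We reduce the problem to a functional equation of Wilson (1918) and use his differencing argument. Constants depend on $L$ only. Let $\Delta^2$ be the sum of integrals on the right side, and write

$$f(ax+t)=M(a,t)u(x)+r(x,a,t),$$

where $u$ is a basis of $U$ and $\|r\|_{L^2}=\Delta$.

Put $\beta=1/(8L+8)$. For $k=0,\dots,L$, choose $x_k\in[2k\beta,(2k+1)\beta]$ with $\|r(x_k,\cdot,\cdot)\|_{L^2}^2\le\Delta^2/\beta$. The $L+1$ vectors $u(x_k)$ are linearly dependent. Thus $\sum_kc_ku(x_k)=0$ for some coefficients with $|c_k|\le1$ and $c_l=1$ for one index $l$. The function

$$F(a,t):=\sum_kc_kf(t+ax_k)$$

then has $L^2$ norm at most $C\Delta$.

Let $0<h\le h_0:=\beta/(8L)$. For $k\ne l$, take the difference of $F$ along the vector $h(1,-x_k)/(x_l-x_k)$. This annihilates the $k$th term and acts on the $l$th term as the ordinary difference $\nabla_h$. The product of these $L$ operations turns $F$ into $(\nabla_h^Lf)(t+ax_l)$. For $(a,t)\in[5/8,7/8]\times[-3/2,3/2]$, all arguments remain in the domain of $F$. Since $0\le ax_l<1/4$, we obtain

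$$\int_{-1}^1|\nabla_h^Lf(x)|^2\,dx\le C\Delta^2.$$

Whitney's theorem, in terms of the averaged modulus of smoothness [DeVore and Lorentz (1993), Chapter 6], states that

$$\operatorname{dist}^2(y,\mathcal P_{L-1})\le C\int_0^{h_0}\int_{-1}^{1-Lh}|\nabla_h^Ly(x)|^2\,dx\,dh$$

for $y\in L^2[-1,1]$. Apply it to each $f_j$ and sum over $j$. □

## REFERENCES

Adamjan, V. M., Arov, D. Z. and Krein, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.* **15** 31–73.

Andersson, F., Carlsson, M. and de Hoop, M. V. (2011). Sparse approximation of functions using sums of exponentials and AAK theory. *J. Approx. Theory* **163** 213–248.

Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* **15** 747–752.

Ball, J. A. and Helton, J. W. (1983). A Beurling–Lax theorem for the Lie group $U(m,n)$ which contains most classical interpolation theory. *J. Operator Theory* **9** 107–142.

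Beylkin, G. and Monzón, L. (2005). On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.* **19** 17–48.

Chen, X., Kane, D. M., Price, E. and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. In *Proc. 57th IEEE Symposium on Foundations of Computer Science*.

Christie, L. G. and Aston, J. A. D. (2022). Testing for geometric invariance and equivariance. arXiv:2205.15280.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Fogarty, J. (1968). Algebraic families on an algebraic surface. *Amer. J. Math.* **90** 511–521.

Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* **39** 1115–1193.

Golyandina, N., Nekrutkin, V. and Zhigljavsky, A. (2001). *Analysis of Time Series Structure: SSA and Related Techniques*. Chapman and Hall, Boca Raton.

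Gorman, W. M. (1981). Some Engel curves. In *Essays in the Theory and Measurement of Consumer Behaviour* (A. Deaton, ed.). Cambridge Univ. Press.

Iohvidov, I. S. and Krein, M. G. (1959). Spectral theory of operators in spaces with indefinite metric. II. *Trudy Moskov. Mat. Obšč.* **8** 413–496.

Kapralov, M., Lawrence, H., Makarov, M., Musco, C. and Sheth, K. (2023). Toeplitz low-rank approximation with sublinear query complexity. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

Kapralov, M., Musco, C. and Sheth, K. (2026). Sublinear time low-rank approximation of Hankel matrices. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

Kneip, A. (1994). Nonparametric estimation of common regressors for similar curve data. *Ann. Statist.* **22** 1386–1427.

Knirsch, H., Petz, M. and Plonka, G. (2021). Optimal rank-1 Hankel approximation of matrices: Frobenius norm and spectral norm and Cadzow's algorithm. *Linear Algebra Appl.* **629** 1–39.

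Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. 47th ACM Symposium on Theory of Computing*.

Motzkin, T. S. and Taussky, O. (1955). Pairs of matrices with property L. II. *Trans. Amer. Math. Soc.* **80** 387–401.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. Preprint.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer, New York.

Rochberg, R. (1987). Toeplitz and Hankel operators on the Paley–Wiener space. *Integral Equations Operator Theory* **10** 187–235.

Shulman, E. V. (1996). Group representations and stability of functional equations. *J. London Math. Soc.* **54** 111–120.

Wilson, W. H. (1918). On a certain general class of functional equations. *Amer. J. Math.* **40** 263–282.
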